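\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The range of the time-lagged marginal expected shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-lagged marginal expected shortfall (TMES) of Liu, Liu and Zhao is the limiting mean of a series $X$ at lag $h$ after an extreme value of a regularly varying series $Y$. We fix $Y$ and determine which functions of the lag can occur. For $|X|\le1$ they form a zonoid built from the spectral tail process of $Y$, and a similar description holds under a moment condition. No mixing assumption is needed. We also determine when every bounded sequence is a TMES of a bounded series, and when every such TMES is a cross-covariance function. If $Y$ is geometrically mixing and its spectral tail process tends to zero, the whole range is attained with $X$ an iid sequence. This fails at every subgeometric mixing rate.
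\end{abstract}

\section{Introduction}

The effect of a systemic event on an institution is spread over time. To describe it, Liu, Liu and Zhao \cite{LLZ} introduced the {\em time-lagged marginal expected shortfall} (TMES) of a stationary series $(X_t,Y_t)$,
\begin{align}\label{eq:tmes}
\delta(h)=\lim_{u\to\infty}\E[X_h\mid Y_0>u]\,,\qquad h\ge0\,,
\end{align}
where $Y$ is regularly varying and $X$ may be light-tailed. For uniformly distributed $X_t$ it is a lagged form of the causal tail coefficient of \cite{GMPE}. They showed that the limit exists under partial regular variation and a moment bound, and studied its estimation. They interpret the centered TMES as an asymptotic cross-covariance function and relate its decay to that of the extremogram \cite{DM}.

To interpret the shape of a TMES curve, one should know which shapes are possible. We therefore ask: {\em given the law of $Y$, which sequences are the TMES of some $X$?} We also ask whether the answer changes if $X$ must have no serial dependence of its own.

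Realization problems have been studied for other measures of extremal dependence. Tail correlations are treated in \cite{EHW,FSS}. Jan{\ss}en \cite{J}, Planini\'c and Soulier \cite{PS} and Dombry, Hashorva and Soulier \cite{DHS} identify spectral tail processes by the time change formula. These works are free to construct a convenient series, whereas here $Y$ is given and $X$ must be coupled to it. Without lags, Chen, Furman and Lin \cite{CFL} bound the marginal expected shortfall under dependence uncertainty, and B\"ucher and Krali \cite[Lemma 2.4]{BK} show that the causal tail coefficient can take any value in $[0,1]$, even under tail independence. We know of no earlier description of the constraints that link different lags.

We obtain three groups of results. The first describes the range exactly, for every regularly varying $Y$. It is in general smaller than the range at a fixed high threshold, and requiring partial regular variation does not reduce it further. The second gives necessary and sufficient conditions for all bounded sequences to occur, and for the cross-covariance interpretation to survive the limit. The third shows that white noise attains the whole range under geometric mixing, and that no slower rate suffices. For example, if $Y$ is a GARCH(1,1) process with normal innovations, every bounded sequence is the TMES of some iid standard normal sequence.

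Section~\ref{sec:range} contains the characterization and two examples. Section~\ref{sec:shape} studies the possible shapes, and Section~\ref{sec:noise} treats white noise. The longer proofs are in the Appendix.

\section{Attainable TMES sequences}\label{sec:range}

Throughout, $Y=(Y_t)_{t\in\mathbb Z}$ is strictly stationary, non-negative and regularly varying with index $\xi>0$. A real-valued series is replaced by its positive part. We write $V(u)=\p(Y_0>u)$ and $\p_u=\p(\,\cdot\mid Y_0>u)$, with expectation $\E_u$. The shift is $(T^hy)_t=y_{t+h}$, and $\alpha_Y(k)$ denotes the strong mixing coefficients of $Y$.

\subsection{Companions and the spectral process}

A {\em companion} of $Y$ is an integrable real series $X$, defined together with $Y$ on some probability space, such that $(X_t,Y_t)$ is strictly stationary. It {\em realizes} $d=(d(h))_{h\ge0}$ if the limit \eqref{eq:tmes} exists and equals $d(h)$ for all $h\ge0$. We call $(X,Y)$ {\em partially regularly varying} if the finite-dimensional distributions of $(X_t,Y_t/u)_{t\in\mathbb Z}$ under $\p_u$ converge weakly. Splitting according to the first exceedance, as in \cite{BS}, turns this into the $M_O$-convergence used in \cite{LLZ}.

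We use the following known facts. Under $\p_u$, the pair $(Y_0/u,Y/Y_0)$ converges in finite-dimensional distributions to $(R,\Theta)$, where $R$ is Pareto and independent of the {\em spectral tail process} $\Theta$ \cite{BS}. By Theorems 2.4 and 2.9 and Proposition 2.7 of \cite{DHS}, there is a non-negative random sequence $Z\ne0$ with $\E[Z_t^\xi]=1$ such that the tail measure of $Y$ is
\begin{align}\label{eq:nu}
\nu(\cdot)=\int_0^\infty\p(rZ\in\cdot)\,\xi r^{-\xi-1}\,dr\,.
\end{align}
Thus $\E[\Phi(Y/u)]/V(u)\to\int\Phi\,d\nu$ for each bounded continuous function $\Phi$ of finitely many coordinates that vanishes near the origin. The measure $\nu$ is shift-invariant. Hence $\E[\Phi(T^hZ)]=\nu(\Phi>1)$ for all $h$ when $\Phi\ge0$ is $\xi$-homogeneous. Put $W_h=Z_{-h}^\xi$. For measurable $0$-homogeneous $G\ge0$,
\begin{align}\label{eq:tilt}
\E[G(T^h\Theta)]=\E[W_h\,G(Z)]\,,\qquad h\in\mathbb Z\,.
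\end{align}
After a change of measure and a rescaling we may assume that $\sum_tw_tZ_t^\xi=1$, where $w_t=2^{-|t|}/3$. Every Borel function $g$ of $Z$ then extends to a $0$-homogeneous function, also denoted by $g$.

Let $q_t=\Theta_t^\xi/\sum_s\Theta_s^\xi$, with $q=0$ if the sum is infinite.

\begin{lemma}\label{lem:q}
For measurable $1$-homogeneous $\Phi\ge0$ with $\Phi(0)=0$,
\[
\E\Big[\Phi(Z^\xi)\,\1\Big(\sum_tZ_t^\xi<\infty\Big)\Big]=\E\Big[\sum_{h\in\mathbb Z}\Phi(T^hq)\Big]\,.
\]
The indicator can be omitted if $\sum_t\Theta_t^\xi<\infty$ a.s.
\end{lemma}
\begin{proof}
Apply \eqref{eq:tilt} to $G(y)=\Phi(y^\xi)/\sum_ty_t^\xi$, taken to be zero when the sum is infinite, and sum over $h$. For the last claim take $G(y)=\1(\sum_ty_t^\xi=\infty)$.
\end{proof}

\subsection{Characterization of the range}

For finite $p$, the next condition is the moment bound in condition {\bf (E)} of \cite{LLZ}, imposed at every lag.

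\medskip\noindent{\bf Condition (B$_p$)}
If $1<p<\infty$, then $\sup_{u>0}\E_u[|X_h|^p]<\infty$ for each $h\ge0$. If $p=\infty$, then $|X_0|\le1$.

\medskip
Let $\D_p$ be the set of sequences
\begin{align}\label{eq:rep}
d(h)=\E[g(Z)W_h]\,,\qquad h\ge0\,,
\end{align}
where $\E[|g(Z)|^pW_h]<\infty$ for all $h\ge0$ if $p<\infty$, and $|g|\le1$ if $p=\infty$.

\begin{theorem}\label{thm:range}
Let $1<p\le\infty$. The following statements are equivalent.
\begin{enumerate}
\item The sequence $d$ is realized by a companion satisfying {\bf (B$_p$)}.
\item $d\in\D_p$.
\item For any positive numbers $\epsilon_k$, the sequence $d$ is realized by a companion $X_t=\phi(T^tY)$ that satisfies {\bf (B$_p$)}, has mean zero and finite moments of all orders, makes $(X,Y)$ partially regularly varying, and obeys $\alpha_{X,Y}(3k)\le\alpha_Y(k)+\epsilon_k$ for $k\ge1$.
\end{enumerate}
For $p=\infty$ they are also equivalent to
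\begin{align}\label{eq:support}
\Big|\sum_{h\ge0}a_hd(h)\Big|\le\E\Big|\sum_{h\ge0}a_hW_h\Big|\qquad\text{for all finitely supported real }(a_h)\,.
\end{align}
\end{theorem}

\begin{remark}
By \eqref{eq:support}, $\D_\infty$ is the centered zonoid of $(W_h)$. Molchanov, Schmutz and Stucki \cite{MSS} studied these zonoids as invariants of stable and max-stable processes.
\end{remark}

\begin{remark}
Replacing $X_t$ by $\E[X_t\mid Y_s,\,s\le t]$ preserves {\bf (B$_p$)} and the TMES. The range is therefore the same for companions that do not anticipate $Y$.
\end{remark}

\subsection{Examples}

\subsubsection{Example: moving averages}\label{sec:ma}
Let $Y_t=\sum_j\psi_j\zeta_{t-j}$ or $Y_t=\max_j\psi_j\zeta_{t-j}$, with non-negative iid regularly varying noise and geometrically decaying $\psi_j\ge0$. Then $q$ is a random shift of the sequence $\chi_j=\psi_j^\xi/\sum_i\psi_i^\xi$; see \cite{KS}. By Lemma~\ref{lem:q}, the right-hand side of \eqref{eq:support} equals $\sum_s|\sum_ha_h\chi_{s-h}|$. The Hahn--Banach theorem in $\ell^1$ shows that $\D_\infty$ consists of the sequences
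\begin{align}\label{eq:ma}
d(h)=\sum_j\chi_jx_{h+j}\,,\qquad \sup_s|x_s|\le1\,.
\end{align}

\subsubsection{Example: the extremogram}
The extremogram of $Y$ is $\rho(h)=\E[\min(W_0,W_h)]$, so $\E|W_h-W_k|=2-2\rho(|h-k|)$. Companions with values in $[0,1]$ correspond to $0\le g\le1$. For them we obtain the attained bound
\[
|\delta(h)-\delta(k)|\le1-\rho(|h-k|)\,.
\]

At a fixed high threshold $u$, the series $X_t=\1(Y_t>u)$ has conditional means close to $\rho(h)$. In the limit, however, {\em $\rho$ is the TMES of a $[0,1]$-valued companion if and only if $\Theta_{-h}\le1$ a.s.\ for all $h\ge0$}. Indeed, $\delta(0)=1$ forces $g=1$ on $\{W_0>0\}$. Hence
\[
\delta(h)\ge\E[W_h\1(W_0>0)]=\rho(h)+\E[(\Theta_{-h}^\xi-1)_+]\,,
\]
with equality for $g=\1(W_0>0)$.

\begin{remark}
For an AR(1) process with coefficient $\phi\in(0,1)$ and Fr\'echet noise, \eqref{eq:ma} shows that $\delta(0)=1$ forces $\delta\equiv1$ when $|X|\le1$. This applies to $X_t=1-V(Y_t)$, for which Proposition 2.4 of \cite{LLZ} would give $(1+\phi^{\xi h})/2$. That proposition thus needs a further assumption: its proof uses conditional independence given the event $\{Y_t\le u\}$, which does not follow from conditional independence given $Y_t$.
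\end{remark}

\section{Shapes of the TMES}\label{sec:shape}

Define $\gamma(t)=\E[q_t]$ and $f(\omega)=\sum_t\gamma(t)e^{\mathrm it\omega}$. Lemma~\ref{lem:q} with $\Phi(y)=y_0y_t/\sum_sy_s$, together with \eqref{eq:tilt}, gives
\begin{align}\label{eq:gamma}
\gamma(t)=\E\Big[\sum_hq_hq_{h+t}\Big]\,,\qquad f(\omega)=\E\Big|\sum_tq_te^{\mathrm it\omega}\Big|^2\,.
\end{align}

\begin{theorem}\label{thm:wiener}
Every bounded sequence is realized by a bounded companion if and only if $f$ has no zero.
\end{theorem}

The criterion holds for the three models simulated in \cite{LLZ}.

For their max-moving average, $\chi_j$ is proportional to $\phi^{\xi|j|}$, so $f$ is a multiple of a squared Poisson kernel.

For GARCH(1,1) with normal innovations, $\sum_t\Theta_t^\xi<\infty$ \cite[Remark 2.3]{J}. Reversing the sign of the innovation at time $1$ preserves the law of $\Theta$ and changes exactly one term of $\sum_t\Theta_t^\xi e^{\mathrm it\omega}$. This sum therefore cannot vanish almost surely.

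For ARMA(1,1) with positive noise and coefficients $\phi\in[0,1)$, $\theta\ge0$,
\[
\sum_j\psi_j^\xi z^j=\frac{1+((\phi+\theta)^\xi-\phi^\xi)z}{1-\phi^\xi z}\,,
\]
so the criterion fails exactly when $(\phi+\theta)^\xi=1+\phi^\xi$. The values $\phi=0.2$, $\theta=0.8$, $\xi=6$ used in \cite{LLZ} are close to this case. Averaging $(-1)^hd(h)$ in \eqref{eq:ma} shows that $c(-1)^h$ belongs to $\D_\infty$ if and only if $|c|\le|\sum_j(-1)^j\chi_j|$. For these values the bound is about $3.2\times10^{-5}$.

\medskip
Call $d$ a {\em cross-covariance function} if $d(h)=\mathrm{cov}(A_h,B_0)$, $h\ge0$, for some jointly weakly stationary series $A$ and $B$. At each fixed threshold, $\E_u[X_h]-\E[X_0]$ has this form when $X$ is bounded. The limit usually need not.

\begin{theorem}\label{thm:cov}
Every element of $\D_\infty$ is a cross-covariance function if and only if \eqref{eq:nu} holds with $Z$ replaced by a strictly stationary sequence $Z'$ such that $\E[(Z_0')^{2\xi}]<\infty$. This is impossible if $\p(\sum_t\Theta_t^\xi<\infty)>0$.
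\end{theorem}

The proof uses Grothendieck's inequality, in the spirit of the stationary dilations of harmonizable processes in \cite{MS}.

\section{TMES of white noise}\label{sec:noise}

The companions constructed for Theorem~\ref{thm:range} are serially dependent. We now prescribe the laws of both series and require $X$ to be iid.

\medskip\noindent{\bf Condition (G)}
\begin{enumerate}
\item There are $C,c>0$ such that $\alpha_Y(k)\le Ce^{-ck}$ for all $k\ge1$.
\item $\Theta_t\to0$ a.s.\ as $|t|\to\infty$.
\end{enumerate}
The second part follows from the usual anti-clustering condition \cite[Proposition 4.2]{BS}. Both parts hold for the three models above; see Section 3 of \cite{LLZ} and \cite[Remark 2.3]{J}.

\begin{theorem}\label{thm:noise}
Assume {\bf (G)}. Let $F$ be a non-degenerate distribution with finite mean, and let $J$ be the smallest closed interval containing its support. Suppose that $d$ has the form \eqref{eq:rep}, where $g$ takes values in $J$ and, for some $1<p<\infty$, $\E[|g(Z)|^pW_h]<\infty$ for all $h\ge0$. Then $d$ is realized by a companion that is iid with distribution $F$.
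\end{theorem}

Together with Theorem~\ref{thm:range} this gives the following result.

\begin{corollary}
Assume {\bf (G)}.
\begin{enumerate}
\item If $J=[a,b]$, the sequences realized by iid companions with distribution $F$ are exactly those in $\frac{a+b}2+\frac{b-a}2\D_\infty$. These are also the sequences realized by arbitrary $[a,b]$-valued companions.
\item Every TMES of a companion satisfying {\bf (B$_p$)} for some $p>1$ is also the TMES of an iid standard normal companion.
\end{enumerate}
\end{corollary}

The proof generates $X_t$ one step at a time, coupling $F$ with the conditional law of $Y$ given the earlier values of $X$. This way of keeping the output law exact is known from posterior matching \cite{SF} and steganography \cite{SW}. The additional difficulty here is that one coupling must work at all high thresholds simultaneously. Our companion depends on future values of $Y$, and we claim neither partial regular variation nor a rate of convergence for it.

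The mixing rate in {\bf (G)} cannot be weakened, and the second part cannot be dropped.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $\beta_k\in(0,1)$ satisfy $k^{-1}\log\beta_k\to0$. There is a regularly varying $Y$ with $\Theta_t=0$ for $t\ne0$ and $\alpha_Y(k)\le\beta_k$ for large $k$ that has the following property. Every iid companion with $\E[e^{s|X_0|}]<\infty$ for some $s>0$ has $\delta(h)=\E[X_0]$ for all $h$.
\item There is a geometrically mixing regularly varying $Y$ for which every iid companion that is uniform on $\{-1,1\}$ satisfies $\limsup_{u\to\infty}|\E_u[X_h]|\le1/2$ for all $h$.
\end{enumerate}
\end{theorem}

In the first case $\D_\infty$ is the full cube $[-1,1]^{\mathbb N_0}$, yet white noise with a given distribution on $[-1,1]$ attains a single point. In the second case it misses the constant $1$, which always belongs to $\D_\infty$.

\appendix

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

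Replacing $Y$ by $Y^\xi$, we assume in all the appendices that $\xi=1$. Statement 3 clearly implies statement 1.

\subsection{Necessity}
We average over thresholds. For $L>1$ put $I_L(x)=\int_1^L\1(x>s)\,ds$.

\begin{lemma}\label{lem:log}
If $\Phi:[0,\infty)^{N+1}\to[0,\infty)$ is Lipschitz and $1$-homogeneous, then
\[
\lim_{L\to\infty}\lim_{u\to\infty}\frac{\E[\Phi(I_L(Y_0/u),\dots,I_L(Y_{-N}/u))]}{V(u)\log L}=\E[\Phi(W_0,\dots,W_N)]\,.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:nu}, the inner limit is
\[
\frac1{\log L}\,\E\int_0^\infty\Phi(I_L(rW_0),\dots,I_L(rW_N))\,r^{-2}\,dr\,.
\]
Replacing each $I_L(rW_h)$ by $rW_h\1(1<r<L)$ gives exactly the claimed limit. The error is at most a constant times $\sum_{h\le N}\E[e_L(W_h)]$, where
\[
e_L(w)=\frac1{\log L}\int_0^\infty\big|I_L(rw)-rw\1(1<r<L)\big|\,r^{-2}\,dr\,.
\]
Both terms inside the absolute value have integral $w\log L$, and $0\le x-I_L(x)\le1+x\1(x>L)$. Therefore
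\[
e_L(w)=\frac2{\log L}\int_1^L(rw-I_L(rw))\,r^{-2}\,dr\le\min\Big(2w,\frac{2(1+w\log_+w)}{\log L}\Big)\,.
\]
Dominated convergence completes the proof.
\end{proof}

Assume statement 1. By stationarity and regular variation, as $u\to\infty$,
\begin{align}\label{eq:avg}
\frac{\E[X_0I_L(Y_{-h}/u)]}{V(u)}=\int_1^L\frac{V(us)}{V(u)}\,\E_{us}[X_h]\,ds\to d(h)\log L\,.
\end{align}

If $p=\infty$, then \eqref{eq:avg} and Lemma~\ref{lem:log} with $\Phi(y)=|\sum_ha_hy_h|$ give \eqref{eq:support}. By the Hahn--Banach theorem in $L^1(\sigma(Z))$, \eqref{eq:support} is equivalent to $d\in\D_\infty$.

Let $p<\infty$ and $p'=p/(p-1)$. Choose $c_h>0$ with $\sum_{h\ge0}c_h(1+\sup_u\E_u|X_h|^p)\le1$. For $N$ beyond the support of $(a_h)$ put
\[
\Phi_N(y)=\Big|\sum_ha_hy_h\Big|^{p'}\Big(\sum_{h=0}^Nc_hy_h\Big)^{1-p'}\,.
\]
This function is $1$-homogeneous. It is Lipschitz because the ratio of the two sums is bounded. With $y_h=I_L(Y_{-h}/u)$, H\"older's inequality gives
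\[
\Big|\E\Big[X_0\sum_ha_hy_h\Big]\Big|\le\Big(\E\Big[|X_0|^p\sum_{h=0}^Nc_hy_h\Big]\Big)^{1/p}\big(\E[\Phi_N(y)]\big)^{1/p'}\,.
\]
As in \eqref{eq:avg}, the first expectation on the right is at most $(1+o(1))V(u)\log L$. Lemma~\ref{lem:log} yields $|\sum_ha_hd(h)|^{p'}\le\E[\Phi_N(W)]$. Letting $N\to\infty$ and writing $S=\sum_{h\ge0}c_hW_h$, we obtain
\[
\Big|\sum_ha_hd(h)\Big|\le\Big\|\sum_ha_hW_h/S\Big\|_{L^{p'}(S\,d\p)}\,.
\]
The Hahn--Banach theorem provides $g(Z)\in L^p(S\,d\p)$ satisfying \eqref{eq:rep}. Since $c_hW_h\le S$, we have $d\in\D_p$.

\subsection{Sufficiency}\label{app:suff}
Let $g$ take values in a closed interval $J$ with non-empty interior, and suppose that $\E[|g(Z)|^pW_h]<\infty$ for all $h\ge0$, where $1<p<\infty$. For $\D_\infty$ we use $J=[-1,1]$ and the exponent $2$. Put $\ell_h(x)=|x|^p$ for $h\ge0$ and $\ell_h(x)=\min(|x|,1)$ for $h<0$.

There are increasing integers $k_n\ge n$ and $0$-homogeneous functions $g_n$, $n\ge1$, with the following properties. Each $g_n$ depends only on $y_{-k_n},\dots,y_{k_n}$ and is continuous where these are not all zero. Its values lie in a compact subset of the interior of $J$. Finally,
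\begin{align}\label{eq:approx}
\E[W_h\,\ell_h(g_n(Z)-g(Z))]\to0\,,\qquad h\in\mathbb Z\,.
\end{align}
To obtain them, truncate $g$ to a compact interval in the interior of $J$. Approximate the result in probability by a continuous function $G$ of finitely many coordinates with values in that interval. Then use $G(Z/\sum_{|t|\le k}w_tZ_t)\to G(Z)$ as $k\to\infty$. Dominated convergence and a diagonal choice give \eqref{eq:approx}.

Fix numbers $K_n\ge2(1+\|g_n\|_\infty)^n$. For thresholds $0=u_0<u_1<\cdots$ tending to infinity, let
\[
E_{n,t}=\Big\{\max_{|s|\le k_n}Y_{t+s}>u_n\Big\}\,.
\]
Choose the $u_n$ recursively so that
\begin{align}\label{eq:sparse}
K_n\,\p(E_{n,0})\le2^{-n}V(u_{n-1})^2\,,
\end{align}
and so that, for $u\ge u_n$ and $\max(|h|,1)\le i\le j\le n+1$,
\begin{align}\label{eq:close}
\E_u\big[\ell_h\big((g_j-g_i)(T^hY)\big)\big]\le\E\big[W_h\,\ell_h\big((g_j-g_i)(Z)\big)\big]+1/n\,.
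\end{align}
Both requirements hold for all sufficiently large $u_n$. For \eqref{eq:close} this follows from \eqref{eq:tilt}, since $y\mapsto(g_j-g_i)(T^hy)$ is bounded, $0$-homogeneous and continuous on $\{y_0>0\}$.

Let the {\em level} $N_t$ be the largest $n\ge1$ for which $E_{n,t}$ occurs, with $N_t=0$ if there is none. It is finite by the Borel--Cantelli lemma. With a constant $g_0$, define
\begin{align}\label{eq:X}
X_t=g_{N_t}(T^tY)\,.
\end{align}
Let $n=n(u)$ be given by $u_n\le u<u_{n+1}$. Then \eqref{eq:sparse} implies
\begin{align}\label{eq:high}
\sum_{j\ge n+2}K_j\,\p(E_{j,0})\le V(u)^2\,.
\end{align}

\begin{lemma}\label{lem:X}
The companion \eqref{eq:X} realizes \eqref{eq:rep}, has finite moments of all orders and satisfies {\bf (B$_p$)}. Moreover, $(X,Y)$ is partially regularly varying.
\end{lemma}
\begin{proof}
The moments are finite by \eqref{eq:sparse}. Fix $h\in\mathbb Z$ and $i\ge\max(|h|,1)$. For large $u$ we have $N_h\ge n$ under $\p_u$. Use \eqref{eq:close} for the levels $n$ and $n+1$, and \eqref{eq:high} for the higher levels. This gives
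\begin{align}\label{eq:together}
\limsup_{u\to\infty}\E_u\big[\ell_h\big(X_h-g_i(T^hY)\big)\big]\le2\,\E\big[W_h\,\ell_h\big((g-g_i)(Z)\big)\big]\,,
\end{align}
and the right-hand side tends to $0$ as $i\to\infty$.

Since $\E_u[g_i(T^hY)]\to\E[g_i(Z)W_h]$, we obtain $\E_u[X_h]\to d(h)$ and $\limsup_u\E_u|X_h|^p<\infty$ for $h\ge0$. On bounded ranges of $u$ we use $\E_u|X_h|^p\le\E|X_0|^p/V(u)$.

For $i\ge m$, the vector $(g_i(T^tY),Y_t/u)_{|t|\le m}$ converges in law under $\p_u$ to $(g_i(T^t\Theta),R\Theta_t)_{|t|\le m}$. By \eqref{eq:tilt} and \eqref{eq:approx}, $g_i(T^t\Theta)\to g(T^t\Theta)$ in probability. With \eqref{eq:together}, this shows that $(X_t,Y_t/u)_{|t|\le m}$ converges in law to $(g(T^t\Theta),R\Theta_t)_{|t|\le m}$.
\end{proof}

By \eqref{eq:sparse}, both $\p(N_0\ge1)$ and $\E[|X_0|\1(N_0\ge1)]$ are at most $1/2$. Some $g_0\in[-1,1]$ therefore gives $\E[X_0]=0$. If $J=[-1,1]$, then $|X_0|\le1$.

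For the mixing bound, take also $K_n\ge4k_n/\min_{k\le k_n}\epsilon_k$. For $t\le0$, recompute $X_t$ using only the levels $n$ with $t+k_n\le k$. The new variables are functions of $(Y_s)_{s\le k}$. They all agree with the old ones outside an event of probability at most
\[
\sum_{n:\,k_n>k}k_n\,\p(E_{n,0})\le\epsilon_k/4\,.
\]
In the same way, $(X_t)_{t\ge3k}$ agrees with a function of $(Y_s)_{s\ge2k}$ outside an event of probability at most $\epsilon_k/4$. Hence $\alpha_{X,Y}(3k)\le\alpha_Y(k)+\epsilon_k$, and statement 2 implies statement 3. \qed

\section{Proof of Theorem~\ref{thm:wiener}}

For finitely supported $a=(a_t)_{t\in\mathbb Z}$ put $\|a\|_Y=\E|\sum_ta_tZ_t|$. This seminorm is translation invariant.

Suppose that $f$ has no zero. By Wiener's lemma, $\gamma$ has a convolution inverse $b\in\ell^1(\mathbb Z)$. By \eqref{eq:gamma},
\[
(\gamma*a)(s)=\E\Big[\sum_hq_{h+s}\sum_ta_tq_{h+t}\Big]\,.
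\]
Summing over $s$ and using Lemma~\ref{lem:q}, we get
\[
\|\gamma*a\|_1\le\E\sum_h\Big|\sum_ta_tq_{h+t}\Big|\le\|a\|_Y\,.
\]
Thus $\|a\|_1\le\|b\|_1\|a\|_Y$, and every $d$ with $\sup_h|d(h)|\le1/\|b\|_1$ satisfies \eqref{eq:support}. Scaling gives all bounded sequences.

Conversely, suppose that every bounded sequence lies in a multiple of $\D_\infty$. The real sequences $a$ supported in $\{t\le0\}$ with $\|a\|_Y\le1$ then form a weakly bounded, hence bounded, subset of $\ell^1$. By translation invariance, and by splitting into real and imaginary parts, there is $c>0$ such that $\|a\|_Y\ge c\|a\|_1$ for all finitely supported complex $a$.

Take $a_t=e^{\mathrm it\omega}/n$ for $1\le t\le n$. The Cauchy--Schwarz inequality gives, with $0/0=0$,
\[
c^2\le f_n(\omega):=\frac1n\,\E\bigg[\frac{|\sum_{t=1}^ne^{\mathrm it\omega}Z_t|^2}{\sum_{t=1}^nZ_t}\bigg]\,.
\]
By \eqref{eq:tilt}, the $k$th Fourier coefficient of $f_n$ is
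\[
\frac1n\sum_{j:\,1\le j,\,j+k\le n}\E\bigg[\frac{\Theta_k}{\sum_{t=1-j}^{n-j}\Theta_t}\bigg]\,,
\]
where both $j$ and $j+k$ range over $\{1,\dots,n\}$. The ratio is at most $1$ and tends to $q_k$ as $j$ and $n-j$ tend to infinity. The coefficient therefore tends to $\gamma(k)$. Every Fej\'er mean of $f$ is thus at least $c^2$. Since $f$ is continuous, $f\ge c^2$. \qed

\section{Proof of Theorem~\ref{thm:cov}}

Suppose that $Z'$ exists, and let $d\in\D_\infty$. The right-hand side of \eqref{eq:support} depends only on $\nu$. By the Hahn--Banach theorem,
\[
d(h)=\E[g(Z')Z'_{-h}]=\E[g(T^hZ')Z'_0]
\]
for some $|g|\le1$. Take $A_t=\sigma g(T^tZ')$ and $B_t=\sigma Z'_t$, where $\sigma$ is an independent fair sign.

Conversely, suppose that each $d\in\D_\infty$ is a cross-covariance function. Then $d$ is the Fourier transform of a finite complex measure, so
\[
\Big|\sum_{h\ge0}a_hd(h)\Big|\le C_d\sup_\omega\Big|\sum_{h\ge0}a_he^{\mathrm ih\omega}\Big|\,.
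\]
By uniform boundedness and translation invariance, $e^{\mathrm it\omega}\mapsto Z_t$ extends to a bounded operator from the continuous functions on the circle to complex $L^1$.

Grothendieck's inequality, in Krivine's form \cite[Theorem 1.f.14]{LT}, states that a bounded operator $\Lambda$ between Banach lattices satisfies
\[
\Big\|\Big(\sum_i|\Lambda x_i|^2\Big)^{1/2}\Big\|\le K_G\|\Lambda\|\,\Big\|\Big(\sum_i|x_i|^2\Big)^{1/2}\Big\|\,.
\]
Apply it to the real and imaginary parts of our operator and to the functions $\cos t\omega$ and $\sin t\omega$, $1\le t\le n$. With $S_n=(n^{-1}\sum_{t=1}^nZ_t^2)^{1/2}$, it follows that $s_n=\E[S_n]$ is bounded.

Under the probability measure $(S_n/s_n)\,d\p$, let $\tau$ be independent of $Z$ and uniform on $\{1,\dots,n\}$. Put $Z^{(n)}_t=s_nZ_{\tau+t}/S_n$, with the index reduced modulo $n$ to $\{1,\dots,n\}$. This sequence is stationary, with second moment $s_n^2$. For fixed $m$ and $c_t\ge0$, the shift invariance of $\nu$ gives
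\[
\E\Big[\max_{|t|\le m}c_tZ^{(n)}_t\Big]=\nu\Big(\max_{|t|\le m}c_ty_t>1\Big)+O(1/n)\,.
\]
Let $Z'$ be a weak limit point of $Z^{(n)}$. It is stationary and square integrable. By uniform integrability it satisfies the last identity without the error term, and these values determine $\nu$. After conditioning on the invariant event $\{Z'\ne0\}$ and multiplying by a constant, $Z'$ satisfies \eqref{eq:nu}.

Finally, a non-zero stationary non-negative sequence has infinite sum almost surely. The existence of $Z'$ thus implies $\sum_t\Theta_t=\infty$ a.s. \qed

\section{Proof of Theorem~\ref{thm:noise}}

Near the peaks of $Y$ we request a biased value of $X_t$. Requests are served in decreasing order of the size of $Y$, up to a fixed conditional budget, and the remaining probability mass cancels the bias. A request at a high threshold is refused only if the past of $X$ makes such a request likely. We show that the recent past carries too little information for this, while the remote past is controlled by mixing.

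\subsection{Parameters and requests}
Take $g_n$ and $k_n$ as in Section~\ref{app:suff}, and let $Q$ be the quantile function of $F$. Choose increasing $B_n\ge2$ such that the range of $g_n$ lies strictly between the averages of $Q$ over $(0,1/B_n)$ and over $(1-1/B_n,1)$. This is possible because these averages approach the endpoints of $J$ as $B_n$ grows.

Put $\varepsilon=\min(1/2,c/24)$ and choose increasing integers $L_n\ge2n$ with
\begin{align}\label{eq:L}
(2n+1)\log B_n\le\varepsilon2^{-n}L_n\,.
\end{align}
Define
\[
\lambda_n=k_n+L_n\,,\qquad C_n=3+2\sum_{j=1}^{n+1}(2j+1)\log B_j\,,\qquad r(u)=\Big\lceil\frac2c\log\frac1{V(u)}\Big\rceil\,.
\]
None of these quantities depends on the thresholds $u_n$. We choose the thresholds as in Section~\ref{app:suff}, with $K_n\ge B_n+\lambda_n$ in addition, and so large that for $u\ge u_n$,
\begin{gather}
r(u)\ge\lambda_{n+1}+n\,,\qquad(2n+3)B_{n+1}e^{C_n}V(u)^{1/2}\le1/n\,,\label{eq:large}\\
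\p_u\Big(\max_{n/2<|s|\le L_{n+1}+n}Y_s\ge Y_0\Big)\le\p\Big(\sup_{|s|>n/2}\Theta_s\ge1\Big)+\frac1n\,.\label{eq:peak}
\end{gather}
The Portmanteau theorem makes \eqref{eq:peak} possible, and its right-hand side tends to $0$ by {\bf (G)}. Let $X^\circ$ be the companion \eqref{eq:X}.

Call $s$ an {\em $L$-peak} if it is the first maximizer of $Y$ on $[s-L,s+L]$. Distinct $L$-peaks are more than $L$ apart. Call $t$ {\em active} if $j=N_t\ge1$ and an $L_j$-peak lies within distance $j$ of $t$. For such $t$ put
\[
b_t=B_j\,,\qquad M_t=\max_{|s|\le j}Y_{t+s}\,,
\]
and let $\varphi_t$ be the mixture of the uniform densities on $(0,1/B_j)$ and $(1-1/B_j,1)$ with $\int_0^1Q\varphi_t=X_t^\circ$. Then $\varphi_t\le b_t$. For inactive $t$ set all three equal to zero. The {\em request} at time $t$ is $D_t=(b_t,M_t,\varphi_t)$. Given $N_t=j$, it is determined by the values of $Y$ within distance $\lambda_j$ of $t$.

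\subsection{The coupling}
We construct $U_1,U_2,\dots$ recursively and write $\U_t=\sigma(U_1,\dots,U_t)$. Conditional expectations given $\U_{t-1}$ are computed from a regular conditional distribution of $Y$. Define
\[
\Pi_t(x)=\E[b_t\1(M_t\ge x)\mid\U_{t-1}]\,,\qquad S_t=\{t\text{ is active and }\Pi_t(M_t)\le\varepsilon\}\,.
\]
The request is {\em served} on $S_t$. Any measure $m$ on the line satisfies $m\{x:m[x,\infty)\le\varepsilon\}\le\varepsilon$. Hence $\E[b_t\1_{S_t}\mid\U_{t-1}]\le\varepsilon$, and
\[
\bar\varphi_t(x):=\E[\varphi_t(x)\1_{S_t}\mid\U_{t-1}]\le\varepsilon\,,\qquad\int_0^1\bar\varphi_t=\p(S_t\mid\U_{t-1})\le\varepsilon\,.
\]
Given $Y$ and $\U_{t-1}$, draw $U_t$ from the probability density
\begin{align}\label{eq:kappa}
\kappa_t=\varphi_t\1_{S_t}+\frac{1-\bar\varphi_t}{1-\p(S_t\mid\U_{t-1})}\,\1_{S_t^c}\le\frac{\max(b_t,1)}{1-\varepsilon}
\end{align}
on $(0,1)$. Then $\E[\kappa_t(x)\mid\U_{t-1}]=1$, so the $U_t$ are iid uniform. Note that $\kappa_t$ is a fixed measurable function of $(D_t,U_1,\dots,U_{t-1})$.

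\begin{lemma}\label{lem:served}
For each $h\ge0$,
\[
\lim_{u\to\infty}\ \sup_{t>2r(u)}\p(S_t^c\mid Y_{t-h}>u)=0\,.
\]
\end{lemma}
\begin{proof}
Write $n=n(u)$, $v=V(u)$, $r=r(u)$ and $A=\{Y_{t-h}>u\}$. Assume that $n\ge\max(2h,1)$. All bounds below are uniform in $t>2r$.

{\em Step 1: reduction to a prediction problem.}
Let $H=\{N_s\le n+1\text{ for }t-2r<s\le t\}$. By \eqref{eq:high},
\begin{align}\label{eq:H}
\E[\max(b_t,1)\1_{H^c}]\le2r\sum_{j\ge n+2}B_j\,\p(E_{j,0})\le2rv^2=o(v)\,.
\end{align}
On $A\cap H$ we have $N_t\in\{n,n+1\}$. Consider the first maximizer of $Y$ within distance $n/2$ of $t-h$. By \eqref{eq:peak}, outside a subset of $A$ of probability $o(v)$ it is an $L_{n+1}$-peak, and hence an $L_n$-peak. It lies within distance $n$ of $t$. Thus, outside a subset of $A$ of probability $o(v)$, the time $t$ is active and $M_t>u$.

If such a request is not served, then $\E[b_t\1(M_t>u)\mid\U_{t-1}]>\varepsilon$. Put $\Gamma=b_t\1(M_t>u)\1_H$. By \eqref{eq:H} and Markov's inequality, it suffices to show that
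\begin{align}\label{eq:goal}
\p\big(A,\ \E[\Gamma\mid\U_{t-1}]>\varepsilon/2\big)=o(v)\,.
\end{align}
The variable $\Gamma$ is a function of $Y$, and $\E[\Gamma]\le(2n+3)B_{n+1}v$.

{\em Step 2: the recent past.}
Because peaks are separated, at most $(2j+1)(2r/L_j+2)$ of the times in $(t-2r,t)$ are active with level $j$. Use \eqref{eq:L}, \eqref{eq:kappa} and $-\log(1-\varepsilon)\le2\varepsilon$. On $H$, whatever the values of the $U_s$,
\begin{align*}
\log\prod_{t-2r<s<t}\kappa_s(U_s)&\le4\varepsilon r+\sum_{j=1}^{n+1}(2j+1)\Big(\frac{2r}{L_j}+2\Big)\log B_j\\
&\le6\varepsilon r+C_n-3\le\tfrac12\log(1/v)+C_n\,.
\end{align*}
The product is the density of $(U_s)_{t-2r<s<t}$ given $Y$ and $\U_{t-2r}$. The density of this vector given $\U_{t-2r}$ alone is $1$. Bayes' formula therefore gives
\[
\E[\Gamma\mid\U_{t-1}]\le e^{C_n}v^{-1/2}\,\E[\Gamma\mid\U_{t-2r}]\,.
\]
Let $G\in\U_{t-2r}$ be the event that the right-hand side exceeds $\varepsilon/2$. By Markov's inequality and \eqref{eq:large}, $\p(G)\le2/(\varepsilon n)$.

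{\em Step 3: the remote past.}
By construction, $\p(G\mid Y)=\Psi(D_1,\dots,D_{t-2r})$ for a measurable $\Psi$ with values in $[0,1]$. For $s\le t-2r$, recompute $N_s$ and $D_s$ using only the levels $j$ with $s+\lambda_j\le t-h-r$. By \eqref{eq:large}, these include all $j\le n+1$. The new requests are functions of $(Y_s)_{s\le t-h-r}$. They all agree with the old ones outside an event of probability at most
\[
\sum_{j\ge n+2}\lambda_j\,\p(E_{j,0})\le v^2\,.
\]
Let $\widetilde\Psi$ be the value of $\Psi$ at the new requests. Writing $\widetilde\Psi=\int_0^1\1(\widetilde\Psi>x)\,dx$, we see that $\mathrm{cov}(\widetilde\Psi,\1_A)\le\alpha_Y(r)\le Cv^2$. Hence
\[
\p(G\cap A)\le v\,\p(G)+(C+2)v^2=o(v)\,,
\]
which proves \eqref{eq:goal}.
\end{proof}

\subsection{Passage to a stationary coupling}
Put $X_t=Q(U_t)$ for $t\ge1$. Its conditional mean given $Y$ and $\U_{t-1}$ equals $X_t^\circ$ on $S_t$. On $S_t^c$ that mean is at most $2\int_0^1|Q|$ in absolute value. Lemmas~\ref{lem:X} and \ref{lem:served} and H\"older's inequality give
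\begin{align}\label{eq:final}
\eta_h(u):=\sup_{t>2r(u)}\big|\E[X_t\mid Y_{t-h}>u]-d(h)\big|\to0\,,\qquad u\to\infty\,.
\end{align}

Extend $X$ to $t\le0$ by independent draws from $F$. Let $P_m$ be the average of the laws of $(T^tX,T^tY)$ over $1\le t\le m$. Every $P_m$ has the same two marginals, namely $F^{\otimes\mathbb Z}$ and the law of $Y$. So $(P_m)$ is tight, and any weak limit point is shift-invariant with these marginals.

The integral of $x_h\1(y_0>u)$ passes to the limit for every $h$ and $u$. Indeed, we may first truncate $x_h$ and then approximate the indicator in $L^1$ by a continuous function. Both errors are uniform in $m$ because the marginals are fixed. Under the limit law, therefore, $|\E_u[X_h]-d(h)|\le\eta_h(u)$, and \eqref{eq:final} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

Let $a_j$ and $m_j$, $j\ge1$, be positive integers. Let $(\zeta_t)$ be iid with density $x^{-2}/m_j$ on $[2^j,2^{j+1})$ for each $j\ge1$, and with the remaining mass at $0$. Say that $s$ {\em covers} $t$ if, for some $j$,
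\[
\zeta_s\in[2^j,2^{j+1})\quad\text{and}\quad t-s\in\{0,a_j,\dots,(m_j-1)a_j\}\,.
\]
Let $Y_t$ be the largest $\zeta_s$ such that $s$ covers $t$, with $Y_t=0$ if there is none.

For $u\ge2$, let $\Xi_u$ be the number of $s$ that cover $0$ and have $\zeta_s>u$. It is a sum of independent indicators with mean $1/u$. Thus $\E[\Xi_u(\Xi_u-1)]\le u^{-2}$ and $V(u)\sim1/u$.

The past $(Y_t)_{t\le0}$ is a function of $(\zeta_s)_{s\le0}$. The future $(Y_t)_{t\ge k}$ agrees with a function of $(\zeta_s)_{s\ge1}$ unless some $s\le0$ covers some $t\ge k$. Since $\p(2^j\le\zeta_0<2^{j+1})=2^{-j-1}/m_j$, a union bound gives
\begin{align}\label{eq:mix}
\alpha_Y(k)\le\sum_{j:\,a_jm_j>k}a_j2^{-j}\,.
\end{align}

Let $X$ be an iid companion with an exponential moment, and center it. Taking $X$ and $\zeta$ conditionally independent given $Y$ makes $(X,\zeta)$ stationary. By H\"older's inequality,
\[
\E\big[|X_h|\,(\Xi_u-\1(Y_0>u))\big]\le\|X_0\|_3\,\big(\E[\Xi_u(\Xi_u-1)]\big)^{2/3}=o(1/u)\,.
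\]
Put $\Sigma_j=\sum_{i=0}^{m_j-1}X_{h+ia_j}$, a sum of $m_j$ iid terms. Stationarity gives
\[
\E[X_h\Xi_u]=\sum_j\E\big[\Sigma_j\,\1(\zeta_0>u,\ 2^j\le\zeta_0<2^{j+1})\big]\,.
\]
Hence, for every $\eta>0$,
\begin{align}\label{eq:ld}
\limsup_{u\to\infty}|\E_u[X_h]|\le\eta+\limsup_{u\to\infty}\ u\sum_{j:\,2^{j+1}>u}\E\big[|\Sigma_j|\,\1(|\Sigma_j|>\eta m_j)\big]\,.
\end{align}

{\em Part 1.} Let $\theta_j=\sup_{k\ge j}k^{-1}\log(1/\beta_k)$, which decreases to $0$. Choose $a_j\le j$ with $a_j\to\infty$ and $a_j^2\theta_j\to0$, and put $m_j=ja_j$. For fixed $t\ne0$ and large $x$, no $s$ with $\zeta_s>x$ covers both $0$ and $t$. Hence $\p(Y_0>x,Y_t>x)\le x^{-2}$, and $Y$ is regularly varying with $\Theta_t=0$ for $t\ne0$.

Let $i=\min\{j:ja_j^2>k\}$. Then $i\to\infty$ as $k\to\infty$, and $i\le k$ for large $k$. For large $k$, therefore,
\[
\log(1/\beta_k)\le k\theta_i\le ia_i^2\theta_i\le i/2\,,
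\]
and \eqref{eq:mix} gives $\alpha_Y(k)\le(i+1)2^{1-i}\le e^{-i/2}\le\beta_k$.

By the Cauchy--Schwarz and Chernoff inequalities, the $j$th expectation in \eqref{eq:ld} is $O(e^{-c_\eta m_j})$ for some $c_\eta>0$. This is $O(4^{-j})$ because $m_j/j\to\infty$. The last term of \eqref{eq:ld} thus vanishes for every $\eta>0$, and $\E_u[X_h]\to0$.

{\em Part 2.} Take $a_j=1$ and $m_j=8j$. By \eqref{eq:mix}, $Y$ is geometrically mixing. Fix $t$, and suppose that $Y_0>u$ and $Y_t\ne Y_0$. Then either some $s$ with $\zeta_s>u$ covers $0$ but not $t$, or two distinct such $s$ cover $0$ and $t$ respectively. The first event has probability $o(1/u)$ because $|t|/m_j\to0$. The second has probability at most $u^{-2}$. Hence $Y$ is regularly varying with $\Theta\equiv1$.

For fair signs and $\eta=1/2$, Hoeffding's inequality bounds the $j$th expectation in \eqref{eq:ld} by $16je^{-j}$. The last term of \eqref{eq:ld} again vanishes, which proves the claim. \qed

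\end{document}
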